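# Two Stationary Distributions for a Learning Model on the Cube Whose Operators Diminish Every Distance

Claude

*Autonomous unpublished manuscript*

Norman's convergence theorems for learning models assume that some product of event operators has Lipschitz constant less than 1. It is shown that this cannot be replaced, even in Euclidean space, by the assumption that each operator strictly decreases every distance. The example has two events, its state space is the cube $[1/3,2/3]^3$, and the probability of one event is the first coordinate of the state. It has more than one stationary distribution, and for some initial states the Cesàro averages of the event probabilities diverge. Its attractor has lower box dimension 1, which is the least possible value for such operators with positive Lipschitz probabilities. On an interval, such operators and probabilities give a unique stationary distribution if one operator is continuously differentiable on a dense open set. That assertion fails for probabilities that are Hölder continuous with a small exponent.

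## 1. INTRODUCTION

Consider a learner whose disposition on trial $t$ is summarized by a point $S_t$ of a compact metric space $(S,d)$. An event $E_t$ is drawn from a finite set $E$. Given the past, it equals $e$ with probability $\varphi_e(S_t)$, and the next state is then $f_e(S_t)$. For a word $w=e_1\dots e_k$, let $f_w=f_{e_k}\circ\dots\circ f_{e_1}$, and let $\varphi_w(s)$ be the probability that the events begin with $w$ when $S_1=s$. Let $T_k(s)$ be the set of states that can be reached from $s$ in exactly $k$ trials. The Lipschitz constant of a map $g$ is written $\mu(g)$.

The theory of Norman (1968) rests on the following hypotheses, given here with his numbering.

H6. *Each $\varphi_e$ is Lipschitz.*

H7. *$\mu(f_e)\le 1$ for each $e$.*

H8. *Every state $s$ admits a word $w$ with $\varphi_w(s)>0$ and $\mu(f_w)<1$.*

H9. *For all $s,s'$, the least distance between $T_k(s)$ and $T_k(s')$ tends to $0$ as $k\to\infty$.*

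His Theorem 2.1 shows that, under H6–H8, the Cesàro averages of the distributions of $S_t$ converge for every initial state. His Theorem 2.2 shows that, under H6–H9, the distributions themselves converge to a limit that is independent of the initial state. In particular, there is only one stationary distribution.

Hypothesis H8 asks for contraction by a fixed factor. The question studied here is whether it is enough that distances become smaller. A map $g$ will be said to *reduce every distance* if $d(g(s),g(s'))<d(s,s')$ whenever $s\ne s'$. The proposed substitute for H8 is

H8\*. *Each $f_e$ reduces every distance.*

Under H8\*, compactness provides for each $\epsilon>0$ a $\delta>0$ such that every operator shortens every distance of at least $\epsilon$ by at least $\delta$. Hence

$$\max_{|w|=k}\operatorname{diam}f_w(S)\to0. \tag{1.1}$$

Thus H8\* implies both H7 and H9. Two learners who experience the same events approach each other, uniformly over all initial states and event sequences.

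DEFINITION 1.1. *A* positive model *is a system $((S,d),E,f,\varphi)$ as above that satisfies* H6 *and* H7 *and has $\varphi_e(s)>0$ for all $e$ and $s$.*

A set is *invariant* if every operator maps it into itself. By Lemma 5.1 below, a positive model satisfying H9 has a smallest nonempty closed invariant set $M$, and $M$ is the support of every stationary distribution.

DEFINITION 1.2. *The set $M$ is the* attractor *of the model. The least number of subsets of diameter at most $r$ that cover $M$ is denoted $N(r)$. The* lower box dimension *of $M$ is $\liminf_{r\to0}\log N(r)/\log(1/r)$.*

## 2. SURVEY OF RESULTS

Related work is discussed in Sec. 4.

### A. Nonuniqueness on the Cube

The main result is that both of the convergence theorems just quoted fail when H8\* replaces H8.

THEOREM 2.1. *Let $S=[1/3,2/3]^3$ with the Euclidean metric, let $E=\{0,1\}$, and let*

$$\varphi_1(p,p',p'')=p,\qquad \varphi_0(p,p',p'')=1-p.$$

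*There are maps $f_0,f_1$ of $S$ into $S$ that reduce every distance and have the following properties.*

(a) *There are states $s^-,s^+$ and constants $c^-<c^+$ such that, for all $t\ge1$,*

$$P_{s^-}(E_t=1)\le c^-,\qquad P_{s^+}(E_t=1)\ge c^+.$$

(b) *There are two stationary distributions under which the event $1$ has different probabilities.*

(c) *The averages $T^{-1}\sum_{t=1}^TP_s(E_t=1)$ diverge for all $s$ in a residual subset of the attractor.*

(d) *The attractor is totally disconnected and has lower box dimension $1$.*

No smoothness is claimed for these operators.

### B. The Critical Dimension

The dimension in (d) cannot be lowered. Below dimension 1, uniqueness requires neither H8 nor H8\*.

THEOREM 2.2. *Suppose that a positive model satisfies* H9, *that its attractor is totally disconnected, and that*

$$\liminf_{r\to0}\,rN(r)<\infty. \tag{2.1}$$

*Then there is exactly one stationary distribution $\pi$, and for every continuous $\psi$,*

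$$\frac1T\sum_{t=1}^T\mathbb E_s[\psi(S_t)]\to\int\psi\,d\pi$$

*uniformly in $s$. Both conditions on the attractor hold if its lower box dimension is less than $1$.*

### C. Models on an Interval

Every bounded subset of the line satisfies (2.1). This leads to the next result.

THEOREM 2.3. *Suppose that a positive model on a compact interval satisfies* H8\*, *and that at least one operator is continuously differentiable on a dense open subset of the interval. Then there is exactly one stationary distribution.*

Under H8, Hölder probabilities are as good as Lipschitz ones, since $d$ can be replaced by $d^\beta$. Under H8\* they are not.

THEOREM 2.4. *There are maps $f_0,f_1$ of $[0,1]$ into itself, an exponent $\beta>0$, and a $\beta$-Hölder function $\varphi_1=1-\varphi_0$ with values in $[1/2,2/3]$, with the following properties. Both maps reduce every distance, both are locally affine on a dense open set, and there is more than one stationary distribution.*

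The exponent obtained is $\beta=1/281000$, and the gap obtained in Theorem 2.1(a) is $2^{-1001}$. Neither has been optimized. It is left open whether a positive model satisfying H8\* can have two stationary distributions on a square, or on an interval when the differentiability assumption of Theorem 2.3 is dropped.

## 3. THE UNDERLYING EXAMPLE

Theorems 2.1 and 2.4 come from two embeddings of one process, which has infinitely many levels. Each level can be "on" or "off," and when it is on it adds a small amount to the probability of the event 1. Level $n$ repeatedly tests the event sequence for the contribution of level $n+1$, and copies the condition that it detects.

A single test cannot be allowed to switch a level on, because that would magnify a small distance. The results of many tests are therefore accumulated in very small increments.

### A. Registers

DEFINITION 3.1. *A* register *is a finite set of values, together with a* reading *$\rho$ that maps the values into $[0,1]$ and a family of self-maps called* moves. *It has* margin *$\gamma>0$ if*

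$$|\rho(g(u))-\rho(g(v))|\le|\rho(u)-\rho(v)|-\gamma$$

*for every move $g$ and all values $u\ne v$.*

Let $b_n=1000+n$ for Theorem 2.1, and $b_n=1000$ for Theorem 2.4. Everything in this section applies to both choices. Put

$$m_1=1000,\quad m_{n+1}=b_nm_n,\quad q_n=2^{m_n},\quad \ell_n=5m_{n+1},\quad k_n=60m_{n+1}$$

for $n\ge1$, and put $k_0=0$. Since $b_n,b_{n+1}\le2m_n$,

$$q_{n+1}\ge q_n^{1000},\qquad k_{n+1}+1\le241m_n^3\le q_n^{1/10}. \tag{3.1}$$

When a level $n$ is fixed, write

$$Q=q_{n+1},\qquad L=Q^4,\qquad G=Q^{90},\qquad J=J_n=Q^{130}.$$

Level $n$ consists of three registers.

The *run counter* $R_n$ has values $j=0,\dots,k_n$ and reading $(k_n-j)^2/k_n^2$. Its moves are $j\mapsto\min(j+1,k_n)$ and $j\mapsto0$.

The *detector* $D_n$ has as values the integer pairs $(\tau,c)$ with $1\le\tau\le L$ and $|c|\le L-\tau$, and also the idle value $(0,0)$. Its reading is

$$(2L^2\tau^2+\tau c)/(3L^4).$$

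A *restart* sends every value to $(L,0)$. A *tick with increment* $i\in\{-1,0,1\}$ sends $(\tau,c)$ to $(\tau-1,c+i)$ if $\tau\ge2$, and to $(0,0)$ otherwise.

The *accumulator* $A_n$ has values $a=0,\dots,J$ and reading

$$\alpha_n=1-(J-a)^2/J^2.$$

Its moves are the *step* $a\mapsto\min(a+1,J)$, the *jump* $a\mapsto\min(a+G,J)$, and the *reset* $a\mapsto0$. The reading vanishes at $a=0$ and is a $(2/J)$-Lipschitz function of $a$.

LEMMA 3.1. *The registers $R_n$, $D_n$, and $A_n$ have margins $k_n^{-2}$, $Q^{-16}/3$, and $Q^{-260}$, respectively.*

*Proof.* For integers $u>v\ge0$ and $h\ge1$,

$$0\le((u-h)^+)^2-((v-h)^+)^2\le u^2-v^2-1. \tag{3.2}$$

This is immediate for $h=1$, and follows for larger $h$ by iteration. It settles the nonconstant moves of $R_n$ and $A_n$.

For a tick of $D_n$, consider the distance between the numerators of two readings. If $\tau=\tau'$, it falls from $\tau|c-c'|$ to $(\tau-1)|c-c'|$. Suppose that $\tau>\tau'$. Every value satisfies $|\tau c|\le L^2/4$, so the distance before the tick is at least $2L^2(\tau^2-\tau'^2)-L^2/2$. By (3.2), the distance afterward is at most $2L^2(\tau^2-\tau'^2-1)+L^2/2$. In both cases it falls by at least 1.

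In particular, distinct values of each register have readings that differ by at least the stated margin. This settles the constant moves. Q.E.D.

### B. The Process

Let $\Xi$ be the product of the value sets of all the registers. It is compact and totally disconnected, and its points will be called *configurations*. For $e\in\{0,1\}$, define a continuous map $F_e$ of $\Xi$ into itself by the following rules. They are applied at every level $n$, and $j$ and $(\tau,c)$ denote the values before the move.

1. The run counter moves to $j'=\min(j+1,k_n)$ if $e=0$, and to $j'=0$ if $e=1$.
2. The detector restarts if $j'\ge\ell_n$. Otherwise it ticks, with increment $2e-1$ if $j\ge k_{n-1}$ and with increment $0$ if $j<k_{n-1}$.
3. The accumulator resets if $j'=k_n$. Otherwise it jumps if $\tau=1$ and $c\ge Q^{5/2}$, and steps in all remaining cases.

Thus the choice of move for $R_n$ depends only on $e$. The choice for $D_n$ depends only on $e$ and $R_n$, and the choice for $A_n$ only on $e$, $R_n$, and $D_n$. Every reset is accompanied by a restart at the same level.

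In configuration $\xi$ the event 1 has probability

$$p(\xi)=\frac12+\sum_{n\ge1}\frac{\alpha_n}{q_n}. \tag{3.3}$$

This lies in $[1/2,2/3]$, so the event 0 always has probability between $1/4$ and $1/2$.

Let $\xi^-$ and $\xi^+$ have all run counters at 0 and all detectors idle. In $\xi^-$ every accumulator is at $0$, and in $\xi^+$ every accumulator $A_n$ is at $J_n$. The laws of the processes with these initial configurations are denoted $P^-$ and $P^+$. The value and the reading of $A_n$ at the beginning of trial $t$ are denoted $a_n(t)$ and $\alpha_n(t)$.

THEOREM 3.1. *For all $n,t\ge1$,*

$$P^-\big(a_n(t)>q_{n+1}^{122}\big)\le 1/q_{n+1}, \tag{3.4}$$

$$P^+\big(a_n(t)<J_n\big)\le 1/q_{n+1}. \tag{3.5}$$

*Consequently,*

$$P^-(E_t=1)\le\frac12+\frac1{4q_1},\qquad P^+(E_t=1)\ge\frac12+\frac3{4q_1}. \tag{3.6}$$

*Proof.* Two standard estimates will be used.

The first is the Azuma–Hoeffding inequality. Suppose that each of $h$ martingale differences lies, given the past, in an interval of length 2. Then their sum has modulus at least $\lambda$ with probability at most $2e^{-\lambda^2/2h}$.

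The second is Chernoff's bound. Suppose that each of $h$ successive events has conditional probability at least $\theta$ given the past. Then fewer than $h\theta/2$ of them occur with probability at most $e^{-h\theta/8}$.

(1) *Tests.* Fix $n$. This part of the proof applies to both laws. Let $Z_u$ be the number of consecutive 0's immediately preceding trial $u$, so that $R_n$ begins that trial at $\min(Z_u,k_n)$. Call $u$ a *sampling trial* if $Z_u\ge k_{n-1}$, and let $I_u$ be the indicator of this event. At the beginning of a sampling trial, all accumulators below level $n$ have just been reset. Hence $X_u=(2E_u-1)I_u$ has conditional mean

$$Y_u=2I_u\sum_{i\ge n}\alpha_i(u)/q_i \tag{3.7}$$

given the past.

Put $W_v=\{v,\dots,v+L-2\}$. Say that a *test starts at* $v$ if $D_n$ begins trial $v$ at $(L,0)$ and ticks on every trial of $W_v$. It then begins trial $v+L-1$ at $(1,\sum_{u\in W_v}X_u)$. Every occurrence of a value with $\tau=1$ arises in this way.

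Call $v$ *regular* if

$$\Big|\sum_{u\in W_v}(X_u-Y_u)\Big|<\tfrac12Q^{5/2}\quad\text{and}\quad\sum_{u\in W_v}I_u\ge Q^{7/2}. \tag{3.8}$$

The first inequality fails with probability at most $2e^{-Q/8}$. For the second, (3.1) shows that $W_v$ contains $Q^{15/4}$ disjoint blocks of $k_{n-1}+1$ consecutive trials. Given everything before a block, its last trial is a sampling trial with probability at least

$$4^{-k_{n-1}}\ge q_n^{-120}\ge Q^{-1/8}.$$

Since $Q^{29/8}\ge2Q^{7/2}$, Chernoff's bound shows that the second inequality fails with probability at most $e^{-Q}$. Thus any given $v$ is irregular with probability at most $3e^{-Q/8}$.

Each of (3.4) and (3.5) will be proved by induction on $t$, for all $n$ simultaneously. Both are trivial for $t=1$.

(2) *Proof of* (3.4). Put $H=Q^{122}$ and $V=\{u:\max(1,t-H)\le u<t\}$. Consider the following events.

(i) Some $v\in V$ is irregular.

(ii) $a_{n+1}(u)>q_{n+2}^{122}$ for some $u\in V$.

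(iii) $t>H$, and $A_n$ is not reset on any trial of $V$.

By induction, (ii) has probability at most $H/q_{n+2}$. If $t>H$, then $V$ contains $Q^{121}$ disjoint blocks of length $k_n$. Each block consists entirely of 0's, and so causes a reset, with conditional probability at least $4^{-k_n}=Q^{-120}$. Thus (iii) has probability at most $e^{-Q}$. The three events together have probability at most

$$3He^{-Q/8}+H/q_{n+2}+e^{-Q}\le1/Q.$$

Suppose that none of them occurs. Let $u_0$ be the trial following the last reset of $A_n$ before trial $t$, or let $u_0=1$ if there was no such reset. Then $a_n(u_0)=0$ and $t-u_0\le H$. It suffices to show that $A_n$ makes no jump on trials $u_0,\dots,t-1$.

Otherwise, consider the first such jump, and let $v$ be the start of the test that caused it. A reset would have restarted the detector, so $v\ge u_0$. Hence $W_v\subset V$, and $a_n\le H$ throughout $W_v$. By (3.7) and the failure of (ii),

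$$Y_u\le2\big(2Q^{-8}+2q_{n+2}^{-8}+2/q_{n+2}\big)\le Q^{-4}\qquad(u\in W_v).$$

Since $v$ is regular, $\sum_{u\in W_v}X_u<1+Q^{5/2}/2<Q^{5/2}$. Such a test causes no jump. This contradiction proves (3.4).

(3) *Proof of* (3.5). Now put $H=Q^{58}$, and define $V$ as before. If $t>H$, divide $V$ into $Q^{54}/2$ consecutive blocks of length $2L$. Call a block *favorable* if its first $\ell_n$ events are 0, its next event is 1, and the following $L$ events contain no run of $\ell_n$ zeros. Given the past, a block is favorable with probability at least

$$4^{-\ell_n}\cdot\tfrac12\cdot(1-L2^{-\ell_n})\ge Q^{-10}/4.$$

Consider the following events.

(i) Some $v\in V$ is irregular.

(ii) $a_{n+1}(u)<J_{n+1}$ for some $u\in V$.

(iii) $A_n$ is reset on some trial of $V$.

(iv) $t>H$, and fewer than $Q^{40}$ blocks are favorable.

Event (iii) has probability at most $H2^{-k_n}=Q^{-2}$. By induction and Chernoff's bound, the four events together have probability at most

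$$3He^{-Q/8}+H/q_{n+2}+Q^{-2}+e^{-Q}\le1/Q.$$

Suppose that none of them occurs. If $t\le H$, then $A_n$ has never been reset and is still at $J$. If $t>H$, then in each favorable block a test starts at the trial $v$ that follows the initial $\ell_n$ zeros. By (3.7), (3.8), and the failure of (ii),

$$\sum_{u\in W_v}X_u\ge2Q^{-1}Q^{7/2}-\tfrac12Q^{5/2}\ge Q^{5/2}.$$

So $A_n$ jumps on trial $v+L-1$, which lies in the same block. Thus $V$ contains at least $Q^{40}=J/G$ jumps and no reset, and $a_n(t)=J$. This proves (3.5).

(4) *Proof of* (3.6). By (3.4) and (3.5), the mean of $\alpha_1(t)$ is at most $2q_2^{-8}+1/q_2$ under $P^-$ and at least $1-1/q_2$ under $P^+$. The terms of (3.3) with $n\ge2$ have a sum between $0$ and $2/q_2$. These bounds give (3.6). Q.E.D.

## 4. REMARKS ON EARLIER WORK

Systems satisfying H8\* are known as *weakly contractive iterated function systems*. With constant probabilities they have a unique stationary distribution; see Edalat (1996) and the survey of Leśniak, Snigireva, and Strobin (2020).

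For state dependent probabilities, the convergence theorems of Barnsley, Demko, Elton, and Geronimo (1988), Lau and Ye (2001), and Jiang and Ye (2010) retain some quantitative contraction. For example, Theorem 4.5 of Jiang and Ye gives convergence under H8\* for positive Dini probabilities, provided that for some $k$

$$\sup_s\sum_{|w|=k}\varphi_w(s)\sup_{s'\ne s}\frac{d(f_w(s),f_w(s'))}{d(s,s')}<1.$$

Theorems 2.1 and 2.4 show that this proviso cannot simply be omitted. The obstruction discussed by Lau and Ye and by Jiang and Ye is the absence of a bounded positive eigenfunction. It cannot occur when the weights are probabilities.

Bramson and Kalikow (1993) constructed a chain of infinite order with continuous positive transition probabilities and two stationary laws. Stenflo (2001) transferred their example to two affine contractions of an interval, with probabilities that are necessarily not Hölder. The plan of Sec. 3, in which each scale amplifies a bias supplied by the next, is due to Bramson and Kalikow. Marker words were used to delimit blocks in such a construction by Berger, Hoffman, and Sidoravicius (2018).

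On an abstract compact space, nonuniqueness under H6 and H8\* follows from the Bramson–Kalikow example by a change of metric. Assign distance $r_k$ to two histories whose longest common final segment has length $k$, where $r_k$ decreases strictly to 0 and dominates the corresponding oscillation of the probabilities. There are then $2^k$ points at mutual distances at least $r_k$. Nonuniqueness prevents $r_k$ from decaying exponentially, so this space has no bi-Lipschitz image in any Euclidean space. The contribution of Theorem 2.1 is a mechanism that operates in $\mathbb R^3$, on an attractor of the least possible lower box dimension. No earlier Euclidean example with H8\* and positive Lipschitz probabilities is known to the author.

For isometries, which never reduce a distance, a dependence on dimension is already known. Conze and Guivarc'h (2000) proved uniqueness for the walk generated by an irrational rotation of the circle and its inverse, under a bounded variation condition. On tori of dimension at least 2, Chevallier (2004) obtained nonuniqueness with Lipschitz probabilities, and Czudek (2024) with analytic ones.

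The proof of Theorem 2.2 uses the fact that small relative changes in a finite transition matrix produce controlled relative changes in its stationary vector; see O'Cinneide (1993). A related limitation on statistical tests with finite memory was found by Hellman and Cover (1970). Lemma 6.1 is a routine consequence of the theorems of Kirszbraun and Helly, and no novelty is claimed for it.

## 5. PROOFS OF THEOREMS CONCERNING UNIQUENESS

### A. The Attractor

The transition operator preserves continuity and $S$ is compact. Therefore every weak limit point of Cesàro averages of the distributions of $S_t$ is stationary, even if the initial state varies with the length of the average. In particular, stationary distributions exist.

LEMMA 5.1. *A positive model satisfying* H9 *has a smallest nonempty closed invariant set $M$. Every stationary distribution has support $M$, and the orbit $\{f_w(s)\}_w$ of each $s\in M$ is dense in $M$.*

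*Proof.* Let $\pi$ be stationary, let $A$ be nonempty, closed, and invariant, and put $\psi(s)=d(s,A)$. By H7, $\psi(f_w(s))\le\psi(s)$. Stationarity gives

$$\int\sum_{|w|=k}\varphi_w(s)\,[\psi(s)-\psi(f_w(s))]\,\pi(ds)=0$$

for every $k$. So for $\pi$-almost every $s$, the equality $\psi(f_w(s))=\psi(s)$ holds for all $w$. On the other hand, H9 with $s'\in A$ gives $\inf_w\psi(f_w(s))=0$. Hence $\pi(A)=1$.

The support of $\pi$ is itself invariant, since $\pi(O)\ge\int_{f_e^{-1}(O)}\varphi_e\,d\pi$ for every open set $O$. It is therefore the smallest nonempty closed invariant set. The last assertion follows because the closure of an orbit is invariant. Q.E.D.

### B. Proof of Theorem 2.2

For $r>0$, call two points of $M$ equivalent if they are joined by a finite chain in $M$ with steps of length at most $r$. There are finitely many classes $B_1,\dots,B_h$, each open and closed in $M$. By H7, every operator maps each class into a single class. Let $d_i=\operatorname{diam}B_i$.

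LEMMA 5.2. *For a positive model satisfying* H9,

$$\sum_id_i\le2rN(r). \tag{5.1}$$

*If $\lambda$ is a common Lipschitz constant for the functions $\log\varphi_e$, then any two stationary distributions $\pi,\pi'$ satisfy*

$$\pi(B_i)\le e^{4\lambda rN(r)}\pi'(B_i)\qquad(1\le i\le h). \tag{5.2}$$

*Proof.* Cover $M$ by $N(r)$ subsets of diameter at most $r$. Each lies in one class; let $N_i$ of them lie in $B_i$. A shortest chain between two points of $B_i$ has at most two points in any one covering set. Thus $d_i\le2rN_i$, and (5.1) follows.

By Lemma 5.1, $\pi(B_i)>0$. Define

$$P_{ij}=\frac1{\pi(B_i)}\sum_{e:\,f_e(B_i)\subset B_j}\int_{B_i}\varphi_e\,d\pi,$$

and define $P'$ from $\pi'$ in the same way. These matrices are stochastic, with stationary vectors $(\pi(B_i))$ and $(\pi'(B_i))$. They are irreducible because orbits are dense in $M$. Any two values of $\varphi_e$ on $B_i$ have ratio at most $e^{\lambda d_i}$, so

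$$e^{-\lambda d_i}P'_{ij}\le P_{ij}\le e^{\lambda d_i}P'_{ij}.$$

The Markov chain tree theorem (Freidlin and Wentzell, 1984, Chap. 6, Lemma 3.1) states that the stationary vector of an irreducible stochastic matrix $P$ is proportional to $(K_i)$, where

$$K_i=\sum_{\mathcal T}\ \prod_{(j\to j')\in\mathcal T}P_{jj'}$$

and $\mathcal T$ ranges over the spanning trees directed toward $i$. Each product contains at most one entry from each row. The ratio of $K_i$ to the corresponding sum for $P'$ therefore lies between $\exp(-\lambda\sum_jd_j)$ and $\exp(\lambda\sum_jd_j)$. Normalization and (5.1) give (5.2). Q.E.D.

Now assume the hypotheses of Theorem 2.2. In a compact metric space, points that can be joined by chains with arbitrarily short steps lie in the same component. Since $M$ is compact and totally disconnected, it follows that $\max_id_i\to0$ as $r\to0$.

Let $r\to0$ along a sequence on which $rN(r)$ is bounded. Approximate a nonnegative continuous function uniformly by functions that are constant on classes, and apply (5.2). The result is a constant $C$ such that

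$$\pi\le C\pi' \tag{5.3}$$

for all stationary distributions $\pi,\pi'$.

Suppose that $\sigma=\pi-\pi'$ is not zero. The image of its positive part $\sigma^+$ under one transition is a nonnegative measure that dominates $\sigma$, and hence dominates $\sigma^+$. The two have equal mass, so $\sigma^+$ is stationary. The same holds for $\sigma^-$. After normalization these are mutually singular stationary distributions, contrary to (5.3). This proves uniqueness. Uniform convergence of the averages then follows from the observation at the beginning of Subsec. 5A.

Finally, if the lower box dimension is less than 1, then $\liminf_{r\to0}rN(r)=0$. A component of $M$ lies in one class for every $r$, so by (5.1) it is a single point. Q.E.D.

### C. Proof of Theorem 2.3

Hypothesis H9 follows from (1.1), and (2.1) holds for every subset of $S$. If $M$ contains no nondegenerate interval, Theorem 2.2 applies.

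Otherwise $M$ contains an open interval on which some $f_e$ is continuously differentiable. By H8\* and the mean value theorem, $|f_e'(c)|<1$ at some point $c$ of that interval. Choose $\epsilon>0$ and $\theta<1$ so that $|f_e'|\le\theta$ on $I=(c-2\epsilon,c+2\epsilon)$.

By (1.1) there is a word $w$ with $\operatorname{diam}f_w(S)<\epsilon$. The set $f_w(S)$ contains a point of $M$, and by Lemma 5.1 some word $w'$ carries that point to within $\epsilon$ of $c$. Then $f_{ww'}(S)\subset I$, and $\mu(f_{ww'e})\le\theta$. Since every word has positive probability, H8 holds. Uniqueness now follows from Theorem 2.2 of Norman (1968). Q.E.D.

## 6. PROOFS OF THEOREMS CONCERNING NONUNIQUENESS

### A. Two Geometric Lemmas

LEMMA 6.1. *Let $S\subset\mathbb R^3$ be compact and convex, and let $X\subset S$ be nonempty and compact. A map $f:X\to S$ that reduces every distance extends to a map of $S$ into $S$ that reduces every distance.*

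*Proof.* Kirszbraun's theorem states that a map from a subset of $\mathbb R^3$ into $\mathbb R^3$ extends to $\mathbb R^3$ with the same Lipschitz constant.

First let $u\in S\setminus X$. On any four points $x_1,\dots,x_4$ of $X$, not necessarily distinct, $f$ has Lipschitz constant less than 1. So there is a point $y$ with

$$\max_i\frac{|y-f(x_i)|}{|u-x_i|}<1.$$

The same $y$ keeps this maximum bounded away from 1 on a neighborhood of the quadruple. By compactness of $X^4$, there is a $\theta<1$ such that any four of the closed balls with centers $f(x)$ and radii $\theta|u-x|$, $x\in X$, have a common point. By Helly's theorem all of them have a common point. Let $f(u)$ be the nearest point of $S$ to it. The extended map reduces every distance on $X\cup\{u\}$.

Now let $u\ne v$ be arbitrary points of $S$. Apply the preceding step at most twice, then apply Kirszbraun's theorem and project onto $S$. This gives an extension $g:S\to S$ with $\mu(g)\le1$ and $|g(u)-g(v)|<|u-v|$. The strict inequality holds on an open set of pairs. Countably many such extensions $g_1,g_2,\dots$ therefore account for all pairs of distinct points, and $\sum_i2^{-i}g_i$ is the required map. Q.E.D.

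Consider a list of registers with readings $\rho_i$, margins $\gamma_i$, and weights $w_i>0$. Call the list *graded* if

$$\sum_{h>i}w_h\le w_i\gamma_i/4\quad\text{for all }i.$$

The *coordinate* of the list is the continuous function $v=\sum_iw_i\rho_i$ on $\Xi$.

LEMMA 6.2. *Suppose that the first register of a graded list at which $\xi$ and $\xi'$ differ is the $i$th. Let $\zeta$ and $\zeta'$ be obtained from $\xi$ and $\xi'$ by moving each register, with the same moves in both for the first $i$ registers of the list. Then*

$$|v(\zeta)-v(\zeta')|\le|v(\xi)-v(\xi')|-w_i\gamma_i/2.$$

*Proof.* The first $i-1$ terms cancel before and after the move. The modulus of the difference of the $i$th terms falls by at least $w_i\gamma_i$. The later terms contribute at most $w_i\gamma_i/4$ to each of the two differences. Q.E.D.

### B. The Embedding in the Cube

An accumulator moves by much less than the range of the next one, so consecutive accumulators are placed on different axes. A third axis carries the run counters and detectors.

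Give $A_n$ the weight $1/q_n$, give $R_n$ the weight $q_n^{-1/4}$, and give $D_n$ the weight $1/q_{n+1}$. Let $x$, $y$, and $z$ be the coordinates of the lists

$$\begin{aligned}x&:\quad A_1,A_3,A_5,\dots,\\ y&:\quad A_2,A_4,A_6,\dots,\\ z&:\quad R_1,R_2,D_1,R_3,D_2,R_4,D_3,\dots.\end{aligned}$$

Note that $R_{n+1}$ precedes $D_n$. Lemma 3.1 and (3.1) give the following bounds, which show that all three lists are graded.

| Register | Weight times margin is at least | Sum of later weights is at most |
|---|---|---|
| $A_n$ | $q_{n+1}^{-261}$ | $2q_{n+1}^{-1000}$ |
| $R_n$ | $q_n^{-9/20}$ | $2q_n^{-1}$ |
| $D_n$ | $q_{n+1}^{-17}/3$ | $2q_{n+1}^{-250}$ |

Define a continuous map of $\Xi$ into $[1/3,2/3]^3$ by

$$\Phi=\big(\tfrac12+x+y,\ \ \tfrac12+x-y,\ \ \tfrac12+\sqrt2\,z\big).$$

Its first component is the probability (3.3).

LEMMA 6.3. *If $\xi\ne\xi'$ and $e\in\{0,1\}$, then*

$$|\Phi(F_e\xi)-\Phi(F_e\xi')|<|\Phi(\xi)-\Phi(\xi')|.$$

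*Proof.* Let $\Delta_x,\Delta_y,\Delta_z$ be the absolute differences of the coordinates of $\xi$ and $\xi'$. Let $\Delta_x',\Delta_y',\Delta_z'$ be those of $F_e\xi$ and $F_e\xi'$. Since

$$|\Phi(\xi)-\Phi(\xi')|^2=2(\Delta_x^2+\Delta_y^2+\Delta_z^2),$$

it must be shown that the sum of squares decreases.

Suppose first that $\xi$ and $\xi'$ agree on the $z$ list. Then every register makes the same move in both. By Lemma 6.2, none of the three differences increases, and at least one of $\Delta_x,\Delta_y$ decreases.

Suppose next that they differ on the $z$ list. Let $g$ be half the product of weight and margin for the first register of this list at which they differ. The move of each register in the list is determined by $e$ and earlier registers of the list. Lemma 6.2 therefore gives $\Delta_z'\le\Delta_z-g$, and so

$$\Delta_z'^2\le\Delta_z^2-g^2. \tag{6.1}$$

The accumulators may make different moves in the two configurations. Imagine that each accumulator of $\xi'$ made the move prescribed for $\xi$. By Lemma 6.2, $\Delta_x$ and $\Delta_y$ would not increase. Let $\eta_i$ be $1/q_i$ times the absolute difference between the imagined and the actual new readings of $A_i$, and put $\eta=\sum_i\eta_i$. Since $\Delta_x,\Delta_y,\eta\le1$,

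$$\Delta_x'^2+\Delta_y'^2\le\Delta_x^2+\Delta_y^2+3\eta. \tag{6.2}$$

Always $\eta_i\le1/q_i$. If the configurations agree at $R_i$, the only possible discrepancy is between a step and a jump, so $\eta_i\le2q_{i+1}^{-40}$. If they agree at both $R_i$ and $D_i$, then $\eta_i=0$.

CASE 1. The first difference is at $R_n$. The configurations agree at $R_i$ for $i\le n-1$ and at $D_i$ for $i\le n-2$. Hence

$$\eta\le2q_n^{-40}+2/q_n\le3/q_n,\qquad g^2\ge q_n^{-9/10}/4.$$

CASE 2. The first difference is at $D_n$. The configurations agree at $R_i$ for $i\le n+1$ and at $D_i$ for $i\le n-1$. Hence

$$\eta\le2q_{n+1}^{-40}+2q_{n+2}^{-40}+2/q_{n+2}\le3q_{n+1}^{-40},\qquad g^2\ge q_{n+1}^{-34}/36.$$

In both cases $3\eta<g^2$. Adding (6.1) and (6.2) completes the proof. Q.E.D.

### C. Proof of Theorem 2.1

Take $b_n=1000+n$. Lemma 6.3 shows in particular that $\Phi$ is injective, so it is a homeomorphism onto $X=\Phi(\Xi)$. The maps $\Phi\circ F_e\circ\Phi^{-1}$ reduce every distance on $X$. Extend them to maps $f_e$ of the cube by Lemma 6.1. The set $X$ is invariant, and on it the model is a copy of the process of Sec. 3.

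*Part* (a) is (3.6), with $s^\pm=\Phi(\xi^\pm)$.

*Part* (b) follows by taking weak limit points of the Cesàro averages of the distributions of $S_t$ from $s^-$ and from $s^+$.

*Part* (c). Let $p^-<p^+$ be the minimum and maximum of $\int\varphi_1\,d\pi$ over the compact convex set of stationary distributions. They are attained at extreme points $\pi^-$ and $\pi^+$, and the stationary chain associated with an extreme point is ergodic. Put

$$g_T(s)=\frac1T\sum_{t=1}^TP_s(E_t=1)=\frac1T\sum_{t=1}^T\mathbb E_s[\varphi_1(S_t)].$$

These functions are continuous. By the ergodic theorem and bounded convergence, $g_T\to p^\pm$ almost everywhere with respect to $\pi^\pm$. Both measures have support $M$. For every $j$, therefore, the sets

$$\bigcup_{T\ge j}\{s\in M:g_T(s)>p^+-1/j\},\qquad\bigcup_{T\ge j}\{s\in M:g_T(s)<p^-+1/j\}$$

are open and dense in $M$. The intersection of all these sets is residual in $M$, and $g_T$ diverges at each of its points.

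*Part* (d). Since $M\subset X$, the attractor is totally disconnected. Fix $n$ and put $Q=q_{n+1}$. Partition $\Xi$ according to the values of

$$R_1,\dots,R_{n+1},\qquad D_1,\dots,D_{n-1},\qquad A_1,\dots,A_{n-1}.$$

The pair $D_i,A_i$ has $(q_{i+1}^8+1)(q_{i+1}^{130}+1)\le q_{i+1}^{139}$ values. By (3.1) and the inequality $q_1\cdots q_n\le q_n^2$, the partition has at most $q_n^{300}$ cells.

Subdivide each cell according to which of $Q$ intervals of length $1/Q$ contains $\alpha_n$. On each resulting piece, the oscillations of $x$ and $y$ sum to at most $3/Q$, and the oscillation of $z$ is at most $2/Q$. The image of the piece under $\Phi$ thus has diameter at most $6/Q$. Consequently

$$N(6/Q)\le Qq_n^{300}=Q^{1+300/b_n}.$$

Since $b_n\to\infty$, the lower box dimension is at most 1. By (b) and Theorem 2.2 it is at least 1. Q.E.D.

### D. Proof of Theorem 2.4

Take $b_n=1000$, and place all the registers in the single list

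$$R_1,D_1,A_1,R_2,D_2,A_2,\dots.$$

Give $R_n$, $D_n$, and $A_n$ the weights $q_n^{-300}$, $q_{n+1}^{-1}$, and $q_{n+1}^{-20}$. The products of weight and margin are at least $q_n^{-301}$, $q_{n+1}^{-17}/3$, and $q_{n+1}^{-280}$, respectively. The sums of later weights are at most $2q_n^{-1000}$, $2q_{n+1}^{-20}$, and $2q_{n+1}^{-300}$. The list is therefore graded. Its coordinate $v$ takes values in $[0,1]$.

The move of every register is determined by $e$ and earlier registers of this list. By Lemma 6.2, $v$ is injective, and the maps $v\circ F_e\circ v^{-1}$ reduce every distance on $X=v(\Xi)$. This set is compact and totally disconnected, and hence nowhere dense.

Extend the maps affinely across the gaps of $X$, and as constants beyond its extreme points. The extensions reduce every distance within the closure of each component of $[0,1]\setminus X$. Any interval that meets $X$ can be split at its first and last points in $X$, so the extensions reduce every distance on $[0,1]$.

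If $\xi$ and $\xi'$ first differ at level $n$, then Lemma 6.2 and (3.3) give

$$|v(\xi)-v(\xi')|\ge q_{n+1}^{-280}/2\ge q_n^{-281000},\qquad|p(\xi)-p(\xi')|\le2/q_n.$$

Thus $p\circ v^{-1}$ is Hölder on $X$, with exponent $\beta=1/281000$ and constant 2. The function

$$\varphi_1(s)=\min\Big\{\tfrac23,\ \inf_{\xi\in\Xi}\big(p(\xi)+2|s-v(\xi)|^\beta\big)\Big\}$$

is a $\beta$-Hölder extension of it with values in $[1/2,2/3]$. On $X$ the resulting system is again the process of Sec. 3, and (3.6) yields two stationary distributions as in Theorem 2.1(b). Q.E.D.
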